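# Coarse categories and learnable languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker describes a countable set of situations in a language, that is, by a family of relations. She observes i.i.d. data, faces finitely many outcomes and actions, and has no dominant action. She wants to do nearly as well, uniformly over environments, as the best procedure her language can express. We show that some procedure achieves this with a constant multiple of that rival's data if and only if samples of size $t$ split the situations into effectively $o(t)$ distinguishable categories. In that case, fitting one action to each category succeeds with $o(t)$ additional observations. For languages given by a group of symmetries, the condition holds exactly for taxonomies, which consist of finitely many nested levels of interchangeable classes. For a taxonomy of depth $k\ge1$, the optimal regret lies between two negative powers of the $(k-1)$-fold iterated logarithm of $t$.

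*JEL classification:* C44; D81; D83

*Keywords:* Coarse decision making; Categorization; Overfitting; Empirical Bayes; Invariance; Monadic stability

## 1. Introduction

Banks set lending terms by risk class, insurers set premiums by rating group, and investors allocate funds by sector and industry. In each case, situations that could be told apart are treated alike. The groups are often nested in a short hierarchy.

Al-Najjar and Pai [2] attribute such coarse decision making to limited data. Their decision maker commits to a set of rules and picks the one that best fits her sample. If she categorizes, she must use few categories to avoid overfitting. Because this procedure is assumed, their analysis does not say whether categorizing is a good way to learn. Nor, as they note, does it say which categories to use. Their regret criterion is of limited help here. It compares the decision maker with someone who uses the truly optimal rule, and when situations far outnumber observations no procedure can make that gap uniformly small.

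This paper derives categorization from a more modest demand. The decision maker has a *language* in which to describe situations. She may be able to say that two cases involve the same client, that two clients are in the same industry, or that one firm is larger than another. She wants to do nearly as well, in every environment, as every procedure that can be stated in these terms. We allow her any procedure at all, and call the language *learnable* if the demand can be met with twice the rival's data. Throughout, data are i.i.d., outcomes and actions are finite, and no action is dominant.

One candidate procedure has two stages:

1. *Categorization stage:* Group together the situations that the language cannot tell apart, given the data.
2. *Fitting stage:* Use further data to choose one action for each group.

Our first result is that this procedure succeeds whenever any procedure does. A language is learnable if and only if the effective number of these categories is $o(t)$, where $t$ is the sample size (Proposition 1 and Corollary 1). If the condition holds, categorization needs only a vanishing fraction of additional data. If it fails, no procedure succeeds with any constant multiple of the data. No assumption is made on the language.

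Second, we identify the learnable languages among those given by a group of symmetries, which is the usual form of an invariance assumption in statistics. They are exactly the *taxonomies*: finitely many nested levels of interchangeable classes (Proposition 2). For every other group, regret stays above a positive constant that does not depend on the group. Hierarchical classification is thus a conclusion of the model.

Third, the depth of a taxonomy determines how much data it requires. At depth one, regret $\epsilon$ takes a number of observations polynomial in $1/\epsilon$. Each further level adds one exponential, and no procedure avoids this cost (Proposition 3).

Finally, learnability does not survive the pooling of languages. There are two taxonomies whose union has a limiting regret equal to that of a decision maker with no data (Proposition 4).

## 2. The setting

There is a countable set of *observables* $X$, which may be finite, a finite set of *outcomes* $Y$, a finite set of *actions* $A$, and a payoff function $u:Y\times A\to[0,1]$. No action is optimal for every outcome.

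An *environment* is a distribution $P$ on $X\times Y$. For $Q\subseteq X$ we write $P(Q)$ for $P(Q\times Y)$. A *sample* $s=((x_1,y_1),\dots,(x_t,y_t))$ consists of independent draws from $P$. A *procedure* $\delta$ for $t$ observations assigns a mixed action $\delta(s,x)$ to each sample and each observable. Its payoff is
$$U(\delta,P)=E\,u\big(y,\delta(s,x)\big),$$
where $(x,y)$ is a further independent draw from $P$.

A *language* is a family of relations on $X$, each with finitely many arguments, that includes equality. A *local symmetry* is a bijection $g$ between two finite subsets of $X$ such that each relation holds for a tuple in the domain of $g$ if and only if it holds for the image of that tuple. We write $gs$ for the result of applying $g$ to the observables in $s$, leaving outcomes unchanged.

**Definition 1.** A procedure is *expressible* if $\delta(gs,gx)=\delta(s,x)$ for every local symmetry $g$ defined on $x_1,\dots,x_t,x$.

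Thus an expressible procedure responds identically to decision problems that have identical descriptions. It may be arbitrarily complicated in other respects.

**Example 1** *(Names).* The language has a one-place relation naming each observable. Every procedure is expressible.

**Example 2** *(Nested classes).* Let $X=\mathbb N^k$. For each $j\le k$, the language can say whether two observables agree in their first $j$ coordinates. With $k=1$, the decision maker recognizes a returning client but attaches no meaning to account numbers. With $k=2$, she also knows which clients share an employer.

**Example 3** *(A scale).* Let $X=\mathbb Q$, with the relation $<$. Expressible procedures include all those that use only the ranks of the observables and the recorded outcomes.

## 3. The decision procedure

### 3.1. The objective

Let $W_t(P)$ be the supremum of $U(\delta,P)$ over expressible procedures for $t$ observations. One can think of it as the payoff of a rival who knows $P$ but must give her instructions in the language.

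The *regret at $t$* of a procedure $\varphi$ is $\sup_P[W_t(P)-U(\varphi,P)]$. The least regret attainable with $n$ observations is
$$R(t,n)=\inf_\varphi\ \sup_P\ \big[W_t(P)-U(\varphi,P)\big],$$
where $\varphi$ ranges over all procedures for $n$ observations, expressible or not.

**Definition 2.** A language is *learnable* if $R(t,2t)\to0$.

Corollary 1 shows that the factor 2 can be replaced by any constant greater than 1. In Example 1, $W_t(P)$ is the payoff of the optimal rule. The regret of fitting a frame $\mathcal F$ to $t$ observations is then the criterion $V(\mathcal F)$ of [2].

### 3.2. Categories generated by the data

Given a sample $s$, write $x\sim_s x'$ if some local symmetry $g$ defined on $x_1,\dots,x_t,x$ satisfies $gx=x'$ and makes $gs$ a rearrangement of $s$. This is an equivalence relation. We call its equivalence classes *categories* and denote the resulting partition by $\mathcal Q(s)$.

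Categories that are too rare to be encountered should count for little. We therefore define the *effective number of categories* as
$$K_t=\sup_P\ E\sum_{Q\in\mathcal Q(s)}\min\{1,\,tP(Q)\},$$
where $s$ has size $t$. Note that $1\le K_t\le t$.

In Example 1, $K_t=\min\{|X|,t\}$. In Example 2 with $k=1$, two clients are in the same category when they have produced each outcome equally often. There are then $O(t^{|Y|/(|Y|+1)})$ categories, however many clients there are.

**Definition 3.** The *categorization procedure* for $t+m$ observations forms $\mathcal Q(s)$ from the first $t$. In each category, it takes the action with the highest total payoff on those of the remaining $m$ observations that fall in the category. Ties are broken by a fixed order on $A$.

## 4. Categorization

### 4.1. Why must categories be coarse?

**Proposition 1.** *There are constants $c,C>0$, depending only on $(Y,A,u)$, such that the following hold for every $X$, every language and every $t\ge1$.*

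1. *Coarseness is sufficient: For $1\le m\le t$, the categorization procedure for $t+m$ observations has regret at $t$ of at most $3\sqrt{|A|K_t/m}$.*

2. *Coarseness is necessary: Suppose $K_t\ge\gamma t$ with $\gamma>0$, and let $\lambda\ge1$ be an integer. Then*
$$R(n,\lambda n)\ \ge\ c\,\gamma^2\sqrt{\frac{t}{\lambda n}}\qquad\text{for all } n\ge(2\lambda/\gamma)^C\,t .$$

The first part is simple. The rival gains nothing by treating members of a category differently, so it is enough to estimate one action per category.

The second part is harder, because having many categories does not obviously help the rival. She knows the best action at each observable, but she may have no way to refer to that observable, and the categories change from sample to sample.

The proof builds an environment whose frequencies encode one particular sample with many categories. From a larger data set, the rival can recover that sample up to a small fraction of errors. The errors matter, since a single observation can change the whole partition. But the possible corrections have short descriptions, so she can choose among them with little overfitting. This lets her act on many small differences between categories, which someone who does not know the environment must estimate one at a time.

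**Corollary 1.** *For every language, the following are equivalent:*

1. *$K_t=o(t)$.*
2. *For some $m=o(t)$, the regret at $t$ of the categorization procedure tends to zero.*
3. *The language is learnable.*
4. *$R(t,\lambda t)\to0$ for some integer $\lambda\ge1$.*

*Moreover, if $R(n,2n)\le\epsilon$ for all $n\ge t$, then the categorization procedure with $m=t$ has regret at $t$ of at most $C'\epsilon^{c'}$. The constants $c',C'>0$ depend only on $(Y,A,u)$.*

The last statement does not depend on $X$ or on the language. It therefore has content when $X$ is finite and large.

### 4.2. Which languages yield coarse categories?

Let $G$ be the group of permutations of $X$ that preserve every relation and its complement. The language is *homogeneous* if every local symmetry extends to an element of $G$. The expressible procedures are then the $G$-invariant ones.

Examples 1–3 are homogeneous. So is the language of all relations preserved by any given permutation group, and its expressible procedures are those invariant under that group. Homogeneous languages thus cover every invariance assumption stated as a group of relabelings of $X$.

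For $B\subseteq X$, let $G_B$ consist of the elements of $G$ that fix every point outside $B$. We regard $G_B$ as acting on $B$.

**Definition 4.** The pair $(X,G)$ is a *taxonomy of depth 0* if $X$ is finite. It is a *taxonomy of depth $k\ge1$* if $X$ splits into a finite set $X_0$ of exceptions and a family of *classes*, grouped into finitely many *kinds* with infinitely many classes each, such that:

- **(T1)** $G$ preserves $X_0$, permutes the classes, and permutes the kinds.
- **(T2)** Every permutation of the classes of one kind is induced by an element of $G$ that fixes all points outside the classes being moved.
- **(T3)** For each class $B$, the pair $(B,G_B)$ is a taxonomy, and the largest of their depths is $k-1$.

This notion is due to Lachlan [15], and logicians call such structures hereditarily cellular. The decomposition is unique, so depth is well defined. Example 2 is a taxonomy of depth $k$. Classes belong to the language, whereas categories depend on the data.

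**Proposition 2.** *A homogeneous language is learnable if and only if $(X,G)$ is a taxonomy. More precisely:*

1. *If it is a taxonomy, then $R(t,t)\to0$.*
2. *If it is not, then for each integer $\lambda\ge1$ we have $\liminf_t R(t,\lambda t)\ge c_\lambda$, where $c_\lambda>0$ depends only on $\lambda$ and $(Y,A,u)$.*

The proof draws on the classification results in Appendix A. After finitely many observables are singled out, a homogeneous language that is not a taxonomy can describe infinitely many distinct attribute values, arbitrarily long scales, or arbitrarily large two-way tables. Each of these lets a sample of size $t$ generate order $t$ categories.

In particular, Example 3 is not learnable. A restricted family of rules on a scale, such as thresholds, can of course be learned. But a decision maker who adopts that family takes a position on the environment, and procedures stated in her own language will sometimes beat her by a fixed margin. In a taxonomy she need take no such position.

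### 4.3. How much data does another level cost?

Write $\ln_0t=t$ and $\ln_{j+1}t=\ln(\ln_jt)$.

**Proposition 3.** *Suppose the language is homogeneous and $(X,G)$ is a taxonomy of depth $k\ge1$. For each integer $\lambda\ge1$ there are $\alpha,\beta>0$, which may depend on the language and the payoffs, such that for all large $t$,*
$$(\ln_{k-1}t)^{-\beta}\ \le\ R(t,\lambda t)\ \le\ R(t,t)\ \le\ (\ln_{k-1}t)^{-\alpha}.$$

The upper bound comes from a recursive procedure that sets no data aside. If the class containing $x$ has many observations, the decision maker learns within that class. Otherwise she pools $x$ with the cases whose classes have the same record.

This also explains the rate. Pooling must handle every class that is too small to be learned on its own. Above depth one, the number of possible records grows almost exponentially, or faster, in some power of the class's sample size, and the decision maker needs enough data for those records to recur.

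### 4.4. Merging languages

Al-Najjar and Pai [2] show that merging two categorizations can lower the payoff of their fitting procedure. Here we ask whether any procedure can make full use of a merged language. Let
$$r^*=\max_{q\in\Delta(Y)}\Big[\sum_yq(y)\max_au(y,a)-\max_a\sum_yq(y)u(y,a)\Big]>0 .$$
By the minimax theorem, some mixed action loses at most $r^*$ at every outcome. Regret $r^*$ can therefore be guaranteed without data.

**Proposition 4.** *Let $X=\mathbb N\times\mathbb N$. The language with the relation "same row" is learnable, and so is the language with the relation "same column." For the language with both relations, $R(t,\lambda t)\to r^*$ for every integer $\lambda\ge1$.*

The decision maker can always ignore one relation, so merging does not force her payoff down. It creates opportunities that no single procedure can reliably exploit.

## 5. Discussion and conclusion

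We have compared categorization with all other ways of learning, against a benchmark set by the decision maker's own language. The benchmark can be approached exactly when the categories generated by the data are coarse, and categorization then approaches it. For homogeneous languages, this happens exactly in taxonomies.

The results have three limits. They concern worst-case regret, so they allow a rich language to be useful in particular environments. Proposition 3 determines the number of logarithms but not the exponent. And for languages that are not homogeneous, we have the criterion $K_t=o(t)$ but no structural classification, and we do not remove the $o(t)$ additional observations.

### 5.1. Related literatures

*Categorization in economics:* Besides [2], Mohlin [16] studies the partition that minimizes prediction error for a given distribution. Pęski [18] shows that categorization is asymptotically optimal under priors that treat objects and properties symmetrically. His is a long-run guarantee for a given prior, whereas ours is uniform over environments. Stoye [22] shows that, with unrestricted covariate effects, minimax regret against the optimal treatment rule is attained without pooling. Modeling a language through symmetries follows Crawford and Haller [9] and Blume [5].

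*Compound decisions and competitive estimation:* Comparison with the best invariant procedure comes from the compound decision theory begun by Robbins [19]. Guarantees that are uniform over large alphabets are developed by Acharya et al. [1], Orlitsky and Suresh [17], Valiant and Valiant [23] and Han et al. [12]. Hao and Orlitsky [13] relate such guarantees to the number of distinct frequencies in a sample, a precursor of $K_t$. These papers concern symmetry under all relabelings, which is Example 2 with $k=1$, and they give more precise rates for their own problems. Part 1 of Proposition 1 adapts the "natural estimator" argument of [17]. The pooling step in Proposition 3 uses the idea of Good [11] and Robbins [20].

*Other symmetries:* Wu et al. [24] build empirical Bayes methods for arrays and spatial processes. We know of no earlier characterization of the languages, or of the groups, that admit a uniform guarantee.

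*Model theory:* Chase and Freitag [8] discuss how two dividing lines of model theory match PAC learning and online learning. Proposition 2 gives a statistical meaning to a third. The structure theory is due to Baldwin and Shelah [3] and Lachlan [15]. Braunfeld [7] uses it to count orbits on finite sets, and iterated logarithms indexed by depth appear in his counts.

### 5.2. Categorization as a substitute for prior selection

Consider a Bayesian with prior $\pi$ whose optimal procedure for $t$ observations is expressible. Her expected payoff is at most $\int W_t\,d\pi$. In a learnable language, she must therefore agree that the categorization procedure, given $o(t)$ more observations, is nearly as good as her own. The bound is the same for all such Bayesians, so they can agree on a procedure without agreeing on a prior.

In a language that is not learnable, no choice of prior delivers vanishing regret. The lower bound in Proposition 1 applies to Bayes procedures along with all others.

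## Appendix A. Model theory

This appendix is used only for Propositions 2 and 3. Hodges [14] is a general reference.

A formula $\phi(\bar x;\bar y)$ has the *order property* if for every $N$ there are tuples $\bar v_1,\dots,\bar v_N$ and $\bar w_1,\dots,\bar w_N$ such that $\phi(\bar v_i;\bar w_j)$ holds exactly when $i\le j$. A structure is *stable* if no formula has this property. It is *monadically stable* if every model of its theory remains stable when arbitrary one-place relations are added.

By the Ryll-Nardzewski theorem, a countably infinite structure with countably many relations is *$\omega$-categorical* if and only if its automorphism group has finitely many orbits on tuples of each length. Every type of a finite tuple that is consistent with its theory is then realized in it.

**Theorem 1** (Lachlan [15]; see [7, Theorems 2.2 and 2.5]). *A countable structure with automorphism group $G$ is $\omega$-categorical and monadically stable if and only if $(X,G)$ is a taxonomy. The decomposition in Definition 4 is unique.*

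Finite structures count as $\omega$-categorical here. In [7], condition (T3) is stated for the structure induced on $B$ with parameters outside $B$. The automorphism group of that structure is $G_B$.

**Theorem 2** (Baldwin and Shelah [3, Lemma 4.2.6], in the form of [7, Theorem 2.1]). *Suppose a countable complete theory is stable but not monadically stable. Then some model contains infinite disjoint sets $V,W,Z$ for which a formula $\psi(x,y,z)$ with parameters, restricted to $V\times W\times Z$, is the graph of a bijection from $V\times W$ to $Z$.*

## Appendix B. Proofs

Write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. Let $u_a$ be the vector $(u(y,a))_{y\in Y}$, and put
$$M(Q,a)=\sum_{x\in Q}\sum_yP(x,y)u(y,a).$$

### B.1. Proposition 1

**Proof of part 1.** Averaging an expressible procedure over all orderings of the sample preserves its payoff and makes it constant on categories. Hence
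$$W_t(P)\le E\sum_{Q\in\mathcal Q(s)}\max_aM(Q,a).$$

Fix $s$ and let $k(s)=\sum_Q\min\{1,tP(Q)\}$. The last $m$ observations give an unbiased estimate of $M(Q,a)$ with variance at most $P(Q)/m$. The procedure's loss in $Q$ is at most twice the largest estimation error. Its expected loss there is therefore at most $2\sqrt{|A|P(Q)/m}$. The loss is also at most $P(Q)$.

Categories with $P(Q)\le1/t$ have total mass at most $k(s)/t$, and there are at most $k(s)$ other categories. By the Cauchy–Schwarz and Jensen inequalities, regret is at most
$$K_t/t+2\sqrt{|A|K_t/m}\le3\sqrt{|A|K_t/m}.\qquad\square$$

**Proof of part 2.** We construct a random environment, bound the average payoff of any fixed procedure, and then exhibit a better rival. Step 2 is Assouad's method (see [10]), and Step 5 is complexity regularization [4]. The constants $C_1,C_2$ depend only on $(Y,A,u)$.

*Step 1: The environment.* There is a full-support $q\in\Delta(Y)$ at which two actions $a_+,a_-$ with different payoff vectors are both optimal. Otherwise the optimal payoff vector would be locally constant, and hence constant, on the interior of the simplex. By continuity it would then be optimal for every outcome.

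Let $v=\max_aq\cdot u_a$, $d=u_{a_+}-u_{a_-}$ and $e(y)=q(y)d(y)/2$. Then
$$\sum_ye(y)=0,\qquad |e(y)|\le q(y)/2,\qquad \eta:=e\cdot d/2\in(0,1/4].$$

Fix $\alpha\in(0,1/6]$ and an integer $L\ge4$, both to be chosen in Step 6. Put $D=(L+1)^{|Y|}$ and $\Lambda=4D^2L(L+1)$, and assume
$$n\ge18\Lambda t.\tag{1}$$

Choose $P$ with $E\sum_Q\min\{1,tP(Q)\}\ge\gamma t/2$. Draw $3t$ independent observations $(x_i,y_i)$ from $P$, which we call the *blueprint*. Let $Z$ be the set of its observables, and let $\nu(x)$ be the number of occurrences of $x$. For $J\subseteq[3t]$, let $s_J$ be the subsample indexed by $J$, and let $h_J(x)\in\mathbb N^Y$ count the outcomes recorded at $x$ in $s_J$.

Call $x\in Z$ *light* if $\nu(x)\le L$. Number the vectors in $\{0,\dots,L\}^Y$ from $0$ to $D-1$. For light $x$, set
$$\omega(x)=\nu(x)+\frac{\text{number assigned to }h_{[t]}(x)}{D}.$$
For other $x\in Z$, set $\omega(x)=\nu(x)$. Let $\Omega=\sum_x\omega(x)\le6t$ and $\mu=\omega/\Omega$. Then
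$$\mu(x)\ge\nu(x)/(6t).\tag{2}$$

Finally, draw independent uniform signs $\sigma_x$ for $x\in Z$, put $\theta=\alpha/\sqrt{nt}$, and define
$$P^*(x,y)=\mu(x)q(y)+\theta\sigma_xe(y),\qquad x\in Z.$$
Since $\theta\le\mu(x)$, this is a distribution with marginal $\mu$, and $P^*(x,y)\ge\mu(x)q(y)/2$.

*Step 2: No fixed procedure earns much.* Let $\varphi$ use $\lambda n$ observations. Fix the blueprint and all signs except $\sigma_x$. The Kullback–Leibler divergence between the two possible environments is at most their $\chi^2$ divergence, which is at most
$$\sum_y\frac{(2\theta e(y))^2}{\mu(x)q(y)/2}\le\frac{2\theta^2}{\mu(x)}\le12t\theta^2 .$$
By Pinsker's inequality, the two laws of the sample are within total variation distance $\alpha\sqrt{6\lambda}$.

As $|e\cdot u_a|\le1/4$, it follows that $E[\sigma_x\,e\cdot u_{\varphi(s,x)}]\le\alpha\sqrt{6\lambda}$. Summing over at most $3t$ points gives
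$$E\,U(\varphi,P^*)\le v+8\alpha^2\sqrt\lambda\,\sqrt{t/n}.\tag{3}$$

*Step 3: Candidate rules for the rival.* The rival's procedure may depend on the blueprint and the signs. Let $m=\lfloor n/2\rfloor\ge n/3$. Let $z_1,\dots,z_r$ be the distinct observables among her first $m$ observations, in order of first appearance. Let $N_1,\dots,N_r$ be their counts.

A *hint* is a list $\zeta=(I,h_1,\dots,h_r)$ with $I\subseteq[2t]$ and $h_j\in\mathbb N^Y$. Each hint defines a rule $f_\zeta$. If $|I|>t$, the rule always takes $a_+$. Otherwise, define the following objects:

- $J$ consists of the $t$ smallest elements of $[2t]\setminus I$.
- For $Q\in\mathcal Q(s_J)$, the action $a(Q)$ is $a_+$ if $\sum_{x\in Q\cap Z}\sigma_x\ge0$, and $a_-$ otherwise.
- $\tilde s$ is the multiset with $h_j(y)$ copies of $(z_j,y)$, for each $j$ and $y$.

Put $f_\zeta(x)=a(Q)$ if some local symmetry carries $\tilde s$ to the multiset $s_J$ and carries $x$ into $Q$. If there is no such local symmetry for any $Q$, put $f_\zeta(x)=a_+$.

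The rule is well defined. If $g$ and $g'$ are two such local symmetries, then $g'g^{-1}$ shows that $gx\sim_{s_J}g'x$. Also, because local symmetries can be composed and inverted, the value $f_\zeta(x)$ is unchanged when a local symmetry is applied jointly to the data and to $x$.

Next we assign each hint a description length. Given a count $N$, round $\Omega N/m$ to the nearest multiple of $1/D$. Let $\hat h(N)$ be the vector whose assigned number is $D$ times the fractional part of the result. Define $\ell(\zeta)$ by
$$e^{-\ell(\zeta)}=L^{-|I|}\Big(1-\frac1L\Big)^{2t-|I|}\prod_{j=1}^r\Big[\Big(1-\frac1L\Big)\mathbf 1\{h_j=\hat h(N_j)\}+\frac1L\prod_y\frac1{(h_j(y)+1)(h_j(y)+2)}\Big].$$
These weights sum to one. They depend on the data only through the counts.

*Step 4: One hint is short and profitable.* By (2), each of the first $m$ observables can be generated by drawing a ticket. Each ticket $i\in[3t]$ has probability $1/(6t)$ and produces $x_i$. With probability $1/2$ the ticket is blank, and the observable is drawn from the residual distribution $2(\mu-\nu/(6t))$. The tickets are independent of the blueprint and the signs.

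Let $I^*$ be the set of tickets in $[2t]$ that are never drawn. By (1), $m\ge6\Lambda t$, so each index belongs to $I^*$ with probability at most $\exp(-\Lambda)\le1/L$. By Markov's inequality, $|I^*|\le t$ with probability at least $1/2$.

Define the hint $\zeta^*$ to have first component $I^*$. If $|I^*|\le t$, let $h_j=h_J(z_j)$, where $J$ is determined by $I^*$. Otherwise let $h_j=\hat h(N_j)$.

In the first case, every observable of $s_J$ has been seen, so $\tilde s=s_J$. The identity map then shows that $f_{\zeta^*}$ takes $a(Q)$ throughout each $Q\in\mathcal Q(s_J)$. Averaged over the signs, its payoff is
$$v+\theta\eta\sum_QE\Big|\sum_{x\in Q\cap Z}\sigma_x\Big|\ \ge\ v+\theta\eta\,\#\{Q:Q\cap Z\ne\emptyset\}.$$
In the second case, its average payoff is $v$.

Given the tickets, $s_J$ has law $P^t$ and is independent of $x_{2t+1},\dots,x_{3t}$. These last $t$ draws meet $Q$ with probability at least $\frac12\min\{1,tP(Q)\}$. Writing $U(\zeta)$ for the payoff of $f_\zeta$ under $P^*$, we obtain
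$$E\,U(\zeta^*)\ge v+\frac{\theta\eta\gamma t}{8}=v+\frac{\eta\gamma\alpha}{8}\sqrt{t/n}.\tag{4}$$

We now bound $E\,\ell(\zeta^*)$ for a fixed blueprint and fixed signs. If $x$ is light and has count $N$, then $\Omega N/m$ has mean $\omega(x)$ and variance at most $(L+1)/\Lambda$. By Chebyshev's inequality, $\hat h(N)\ne h_{[t]}(x)$ with probability at most $1/L$. The contributions to $\ell(\zeta^*)$ are as follows.

- The set $I^*$ contributes at most $(2t/L)(\ln L+2)$ in expectation.
- Each $j$ with $h_j=\hat h(N_j)$ contributes at most $2/L$. There are at most $3t$ of these.
- Each other $j$ contributes at most $\ln L+2|Y|\ln(\nu(z_j)+2)$.

The vectors $h_J$ and $h_{[t]}$ differ at no more than $2|I^*\cap[t]|$ points. So the expected number of light points in the third group is at most $3t/L+2t/L$. A point in that group that is not light contributes at most $(1+4|Y|)\,\nu(z_j)(\ln L)/L$, and $\sum_x\nu(x)=3t$. The total is $O(t\ln L/L)$, and hence
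$$E\,\ell(\zeta^*)\le H:=C_1t/\sqrt L.\tag{5}$$

*Step 5: The rival selects a hint.* Let $\hat U(\zeta)$ be the average payoff of $f_\zeta$ on the next $m$ observations, and put $\tau=\sqrt{H/m}$. The rival uses a hint $\hat\zeta$ that maximizes $\hat U(\zeta)-\ell(\zeta)/(\tau m)$. A maximizer exists because only finitely many hints have length below any given bound. Ties are broken by a fixed enumeration of the hints.

This procedure is expressible. By Step 3, a local symmetry of the whole sample and the current observable changes none of $\ell(\zeta)$, $\hat U(\zeta)$ and $f_\zeta(x)$.

Condition on the environment, the tickets and the first $m$ observations. Jensen's inequality and Hoeffding's lemma give
$$E\sup_\zeta\big[\tau m(\hat U(\zeta)-U(\zeta))-\ell(\zeta)\big]\le\ln\sum_\zeta \exp\big(-\ell(\zeta)+\tau^2m/8\big)=\frac{\tau^2m}{8}.$$
Removing the conditioning and using (5), we get
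$$E\,U(\hat\zeta)\ge E\Big[\hat U(\zeta^*)-\frac{\ell(\zeta^*)}{\tau m}\Big]-\frac\tau8\ge E\,U(\zeta^*)-C_2L^{-1/4}\sqrt{t/n}.\tag{6}$$

*Step 6: Choice of constants.* By (3), (4) and (6),
$$R(n,\lambda n)\ge\sqrt{t/n}\,\Big[\frac{\eta\gamma\alpha}{8}-8\alpha^2\sqrt\lambda-C_2L^{-1/4}\Big].$$
Take $\alpha=\eta\gamma/(128\sqrt\lambda)$. The first two terms in the bracket then sum to $\eta^2\gamma^2/(2048\sqrt\lambda)$. Take the least $L\ge4$ for which $C_2L^{-1/4}$ is at most half of this.

Then $L=O(\lambda^2/\gamma^8)$, so $18\Lambda\le(2\lambda/\gamma)^C$ for a suitable $C$. Thus (1) follows from the hypothesis, and the result holds with $c=\eta^2/4096$. $\square$

### B.2. Corollary 1

Statement 1 implies statement 2 by part 1 of Proposition 1, with $m=\lceil\sqrt{tK_t}\rceil$. Extra observations can be discarded, so 2 implies 3. Clearly 3 implies 4.

Apply part 2 of Proposition 1 with $\gamma=K_t/t$ and $n=\lceil(2\lambda/\gamma)^Ct\rceil$. This gives
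$$\sup_{n\ge t}R(n,\lambda n)\ge c\,(2\lambda)^{-(C+1)/2}\,(K_t/t)^{2+C/2}.$$
Hence 4 implies 1. The last claim follows from this inequality with $\lambda=2$, together with part 1 of Proposition 1. $\square$

### B.3. Preliminaries for homogeneous languages

From now on the language is homogeneous. Then $x\sim_sx'$ if and only if some $g\in G$ rearranges $s$ and sends $x$ to $x'$. The group $G$ is *closed*: it contains every permutation that is a pointwise limit of its elements. The same holds for each $G_B$. For finite $F\subseteq X$, let $G_{(F)}$ be the subgroup that fixes every point of $F$.

**Lemma 1.** *If $(X,G)$ is not a taxonomy, there is a nonempty finite set $F$ for which one of the following holds.*

- **(O1)** *$G_{(F)}$ has infinitely many orbits on $X$.*
- **(O2)** *There is a $G_{(F)}$-invariant relation $\phi$ such that, for every $N$, some points $v_i,w_j$ with $i,j\in[N]$ satisfy $\phi(v_i,w_j)\Leftrightarrow i\le j$.*
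- **(O3)** *There is a $G_{(F)}$-invariant relation $\psi$ such that, for every $N$, some distinct points $v_i,w_j,z_{ij}$ outside $F$, with $i,j\in[N]$, satisfy $\psi(v_i,w_j,z_{i'j'})\Leftrightarrow(i,j)=(i',j')$.*

**Proof.** Suppose (O1) fails for every $F$. By induction on length, $G$ has finitely many orbits on tuples of each length. The structure with one relation for each orbit is then $\omega$-categorical and has automorphism group $G$. By Theorem 1, it is not monadically stable. If it is stable, Theorem 2 gives the configuration in (O3) in some model of its theory.

If it is unstable, some formula with parameters and two single variables has the order property. This fact is due to Simon [21], and we include the argument. Suppose $\phi(\bar x;y,\bar z)$ has the order property and $\bar z$ is nonempty. By Ramsey's theorem and compactness, some model contains a sequence $(\bar v_i,w_i,\bar z_i)_{i\in\mathbb Q}$, indiscernible over the parameters, such that for $i\ne j$,
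$$\phi(\bar v_i;w_j,\bar z_j)\iff i<j.$$
There are two cases.

- Suppose $(\bar v_i)_{i\ne0}$ is indiscernible over the parameters together with $\bar z_0$. The element $w_0$ cuts this sequence at $0$. By indiscernibility, every cut of a finite subsequence is made by some element. So $\phi(\bar x;y,\bar z_0)$ has the order property in $(\bar x;y)$.
- Otherwise, some formula in $\bar z_0$ and several $\bar v_i$ changes truth value when a single index crosses $0$. This is because the type of an increasing tuple over $\bar z_0$ and the parameters depends only on how many of its indices are negative. Treat the other $\bar v_i$ as parameters. On the interval around $0$ between their indices, the resulting formula or its negation has the order property in $(\bar x;\bar z)$.

In either case, the second group of variables becomes shorter and the first is unchanged. The order property is symmetric in the two groups, so repetition reduces both to single variables. This gives the configuration in (O2) in some model.

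Finally, the existence of either configuration at a given size is a first-order property of the parameters. Their type is realized in $X$, so we may take $F$ to be a nonempty finite set containing a realization. In (O3), discard the finitely many rows and columns that meet $F$. $\square$

**Lemma 2.** *In each case of Lemma 1, $K_t\ge t/20$ for all large $t$.*

**Proof.** Call two of the outcomes 0 and 1. The outcome is 0 unless stated otherwise. Place total mass $1/2$ on $F$, in fixed positive proportions that are all different. We will spread the other half over polynomially many points, each receiving mass $o(1)$.

With probability tending to one, each point of $F$ then has a count that no other point has. On this event, any $g\in G$ that rearranges the sample belongs to $G_{(F)}$. The complementary event affects the bounds below by $o(t)$.

*(O1).* Put mass $1/(2t)$ on each of $t$ points in different $G_{(F)}$-orbits. They lie in different categories, so $K_t\ge t/2-o(t)$.

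*(O2).* Take $N=t$, and put mass $1/(4t)$ on each $(v_i,0)$ and each $(w_j,1)$. The number of observations $(z,1)$ satisfying $\phi(x,z)$ is constant as $x$ ranges over a category. At $x=v_i$, it counts the observations $(w_j,1)$ with $j\ge i$.

Hence the points $v_i$ for which $(w_i,1)$ was observed lie in different categories. Their expected number is at least $(1-\exp(-1/4))t>0.22t$, and each contributes at least $1/4$. So $K_t\ge0.055t-o(t)$.

*(O3).* Take $N=\lceil t^{0.6}\rceil$. Call the points $z_{ii}$ and $z_{i+1,i}$ *links*. Give mass $t^{-0.9}$ to each $v_i$, twice that to each $w_j$, and four times that to each link. These masses total $o(1)$. Spread the rest evenly over the other $z_{ij}$, each of which receives $O(t^{-1.2})$.

By Chernoff bounds, with probability tending to one every count outside $F$ is within $t^{0.1}/4$ of its mean. The counts then distinguish the four sorts of points.

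Join $v_i$ to $w_j$ when $\psi(v_i,w_j,z)$ holds for some link $z$. The resulting graph is the path
$$v_1,\,w_1,\,v_2,\,w_2,\,\dots,\,v_N,\,w_N.$$
An element of $G_{(F)}$ that rearranges the sample preserves this path and each sort. It therefore fixes every $v_i$ and every $w_j$, and so it cannot send one $z_{ij}$ to another. Hence $K_t\ge t/2-o(t)$. $\square$

In the next three lemmas, $(X,G)$ is a taxonomy. When its depth is positive, let $G^\circ$ be the subgroup of elements that fix every point outside some finite union of classes.

**Lemma 3.** *Suppose $g\in G^\circ$ carries a class $B$ onto a class $B'$. Then $G$ contains the permutation that agrees with $g$ on $B$, agrees with $g^{-1}$ on $B'$ if $B'\ne B$, and fixes all other points.*

**Proof.** Suppose first that $B=B'$. By (T2), there are $g_n\in G$ that fix $B$ pointwise and send the finitely many other classes affected by $g$ to classes that eventually avoid every finite set. The elements $g_ngg_n^{-1}$ converge pointwise to the required permutation, and $G$ is closed.

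If $B\ne B'$, let $f\in G$ exchange $B$ and $B'$ and fix everything else. By the first case, $G$ contains the restriction $f_1$ of $f^{-1}g$ to $B$ and the restriction $f_2$ of $f^{-1}g^{-1}$ to $B'$, each extended by the identity. The product $ff_1f_2$ is the required permutation. $\square$

**Lemma 4.** *At depth 0, $R(t,t)\le2\sqrt{|A||X|/t}$. At depth $k\ge1$, there is $\alpha>0$ such that $R(t,t)\le(\ln_{k-1}t)^{-\alpha}$ for all large $t$.*

**Proof.** We construct procedures by induction on depth and write $\rho_X(t)$ for their regret. At depth 0, fit an action to each observable separately. The variance bound in Section B.1 gives the claim.

Let $k\ge1$ and fix an integer threshold $m\ge1$. For a class $B$, let $s|_B$ be the multiset of observations in $B$, and let $N_B$ be its size. If $x\in B$ and $N_B<m$, the *record* of $(s,x)$ is the $G^\circ$-orbit of the pair $(s|_B,x)$. Otherwise $(s,x)$ has no record.

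Let $Q_p(s)$ be the set of points with record $p$. By Lemma 3, this set lies within one category.

*Counting records.* A taxonomy of depth $j$ has at most $(Cm^j)^m$ orbits on $m$-tuples, for a constant $C$ depending on the taxonomy. To see this, suppose there are $r$ kinds, and use (T2) to move the tuple into the exceptions and the first $m$ classes of each kind. There are at most $(|X_0|+rm)^m$ ways to allocate its coordinates among these. Now apply induction within each class.

Every record has a representative in one chosen class of its kind, and $G_B\subseteq G^\circ$. So the number $T(m)$ of possible records is at most $\exp(O(m^2))$. If $k=1$, the classes are finite and $T(m)$ is bounded by a polynomial in $m$.

*The procedure.* Let $s^{-i}$ be the sample without observation $i$.

- At an exception, fit an action to the observations at that point.
- In a class with $N_B\ge m$, apply the procedure for $(B,G_B)$ to the observations in $B$. Use copies of the same procedure for all classes of one kind.
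- At a point with record $p$, choose $a$ to maximize
$$\hat M(p,a)=\frac1t\sum_{i=1}^tu(y_i,a)\,\mathbf 1\{x_i\in Q_p(s^{-i})\}.$$

Compare this with a $G$-invariant procedure $\delta$, which we may take to be symmetric in the order of the observations. The expected shortfall on the exceptions is at most $2\sqrt{|A||X_0|/t}$.

For a class $B$ of positive mass, condition on which observations fall in $B$ and on the values of all the others. On $B$, the procedure $\delta$ is then a $G_B$-invariant procedure applied to $N_B$ independent draws from $P(\cdot\mid B)$. So the expected shortfall over all classes with $N_B\ge m$ is at most $\max_B\sup_{n\ge m}\rho_B(n)$.

*Points with records.* Put $M(p,a)=M(Q_p(s),a)$. Since $\delta$ is constant on $Q_p(s)$, the shortfall on these points is at most $2\sum_{p,a}|\hat M(p,a)-M(p,a)|$.

We bound each term with the Efron–Stein inequality [6, Theorem 3.1]. It states that $\operatorname{Var}\Phi\le\sum_iE(\Phi-\Phi_i)^2$ whenever $\Phi$ is a function of independent observations and $\Phi_i$ does not depend on the $i$th.

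Deleting an observation in $B$ changes $M(p,a)$ by at most $P(B)$, and only if $N_B\le m$. Also,
$$P(B)\Pr(N_B\le m)\le(m+1)P(B)\,E\frac1{N_B+1}\le\frac{m+1}{t}.$$
The expected sum of the squared changes is therefore at most
$$m\sum_BP(B)^2\Pr(N_B\le m)\le(m+1)^2/t.$$
This bounds $\operatorname{Var}M(p,a)$. Since $E\hat M(p,a)=E\,M(Q_p(s^{-1}),a)$, it also bounds $(E\hat M(p,a)-EM(p,a))^2$.

Deleting an observation in $B$ affects only those terms of $\hat M(p,a)$ that come from $B$. If $N_B\ge m+2$, these terms vanish both before and after the deletion. So the change is at most $(m+1)/t$, and $\operatorname{Var}\hat M(p,a)\le(m+1)^2/t$.

It follows that $E|\hat M(p,a)-M(p,a)|\le3(m+1)/\sqrt t$. Collecting the three parts,
$$\rho_X(t)\le2\sqrt{\frac{|A||X_0|}{t}}+\max_B\sup_{n\ge m}\rho_B(n)+\frac{6|A|(m+1)T(m)}{\sqrt t}.$$

If $k=1$, let $m$ be a sufficiently small power of $t$. If $k\ge2$, let $m=\lceil(\ln t)^{1/3}\rceil$. The last term is then $t^{-1/2+o(1)}$. By induction, for some $\alpha'>0$ and all large $t$, the middle term is at most $(\ln_{k-2}m)^{-\alpha'}\le(\ln_{k-1}t)^{-\alpha'/3}$. $\square$

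**Lemma 5.** *At depth $k\ge2$, $K_t\ge t/(\ln_{k-1}t)^5$ for all large $t$.*

**Proof.** Define a tree with root $X$ at level $k$. For $j\ge2$, the children of a level-$j$ node are its classes of depth $j-1$. The children of a level-1 node are its points, which have level 0. Every node above level 0 has infinitely many children. By the uniqueness statement in Theorem 1, $G$ acts on this tree and preserves levels.

*Codes.* Set $n_{k-1}=t$ and $n_{j-1}=\lceil8\ln(n_j+1)\rceil$ for $j=k-1,\dots,1$. Put $m=n_0$, so that $m\sim8\ln_{k-1}t$.

By Hoeffding's inequality, at most a fraction $\exp(-n/8)$ of the subsets of $[n]$ differ from a given subset in $n/4$ or fewer elements. Greedy selection therefore gives nonempty sets $S_j(i)\subseteq[n_{j-1}]$, for $i\in[n_j]$, any two of which differ in more than $n_{j-1}/4$ elements.

*The environment.* All outcomes are the same. To *write* a label $i\in[m]$ on a point, give the point mass $im^2/t$. To write $i\in[n_j]$ on a level-$j$ node, write the elements of $S_j(i)$ on distinct children of that node.

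A written node of level $k-1$ has mass at least $1/t$ and at most $m^3n_0\cdots n_{k-2}/t=o(1)$. Write the labels $1,2,\dots$ on distinct nodes of this level until the total mass first reaches $1/2$. This uses at most $t$ labels. Put the remaining mass on a point outside these nodes.

Each written level-1 node has mass at most $m^4/t$. Hence there are at least $t/(2m^4)$ of them.

*Reading the labels.* Only nodes that contain observations receive a reading. The reading of a point is its count divided by $m^2$, rounded to the nearest integer. The reading of a level-$j$ node is the least $i$ for which $S_j(i)$ is closest to the set of readings of its children. Any $g\in G$ that rearranges the sample preserves readings.

Let $\epsilon_j$ be the largest probability that a written level-$j$ node fails to be read as its label. Chebyshev's inequality gives $\epsilon_0\le4/m$.

Each failure at a child changes the set of readings by at most two elements. So a node is read correctly if it contains an observation and at most $n_{j-1}/16$ of its written children fail. If it contains no observation, then its first written child fails. By Markov's inequality, $\epsilon_j\le17\epsilon_{j-1}$. Thus every $\epsilon_j$ tends to zero.

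For large $t$, each written level-1 node is read correctly, together with all its written ancestors, with probability at least $1/2$. Different nodes with this property have different sequences of readings, so their points lie in different categories. Each contains a point of mass at least $1/t$. Therefore $K_t\ge t/(4m^4)$, which proves the claim. $\square$

### B.4. Proposition 2

Part 1 follows from Lemma 4.

If $(X,G)$ is not a taxonomy, Lemmas 1 and 2 give $K_t\ge t/20$ for all large $t$. For large $n$, apply part 2 of Proposition 1 with $\gamma=1/20$ and $t=\lfloor n/(40\lambda)^C\rfloor$. This yields
$$\liminf_nR(n,\lambda n)\ge\frac{c}{400\sqrt{\lambda(40\lambda)^C}}>0.\qquad\square$$

### B.5. Proposition 3

The upper bound is Lemma 4. The middle inequality holds because observations can be discarded.

For $k=1$, apply part 2 of Proposition 1 with $t=1$ and $\gamma=1$. This gives $R(n,\lambda n)\ge c/\sqrt{\lambda n}$ for large $n$.

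For $k\ge2$ and large $n$, put $\gamma=(\ln_{k-1}n)^{-5}$ and $t=\lfloor n(\gamma/(2\lambda))^C\rfloor$. Then $t\le n$ and $t\to\infty$, so Lemma 5 gives $K_t\ge\gamma t$. By Proposition 1,
$$R(n,\lambda n)\ge c\,(2\lambda)^{-(C+1)/2}\,\gamma^{2+C/2}.$$
For large $n$, this exceeds a fixed negative power of $\ln_{k-1}n$. $\square$

### B.6. Proposition 4

Each single relation gives a homogeneous taxonomy of depth 2, which is learnable by Proposition 2. The bound $R(t,\lambda t)\le r^*$ was noted in Section 4.4.

With both relations, put $v_i=(i,0)$, $w_j=(0,j)$ and $z_{ij}=(i,j)$ for $i,j\ge1$. Let $\psi(v,w,z)$ say that $z$ shares a row with $v$ and a column with $w$. This is the configuration (O3), with no parameters.

Use the marginal distribution from case (O3) of Lemma 2, but omit $F$ and spread its mass evenly over the $z_{ij}$ that are not links. Let $q$ attain the maximum in the definition of $r^*$. Draw one outcome from $q$ independently for each point, and let that point always produce this outcome.

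The rival sorts the observed points by their counts and numbers the $v_i$ and $w_j$ along the path. She then uses $\psi$ to identify the current observable and takes the best action for its outcome. If any step fails, she takes a fixed default action. This procedure is expressible, and it identifies the observable correctly with probability $1-o(1)$. Its average payoff is at least
$$\sum_yq(y)\max_au(y,a)-o(1).$$

In contrast, the current observable is absent from a sample of size $\lambda t$ with probability $1-o(1)$. Its outcome then has distribution $q$ given the data. So every fixed procedure has average payoff at most $\max_aq\cdot u_a+o(1)$. Hence $R(t,\lambda t)\ge r^*-o(1)$. $\square$

## References

[1] J. Acharya, A. Jafarpour, A. Orlitsky, A.T. Suresh, Optimal probability estimation with applications to prediction and classification, in: Conference on Learning Theory, 2013.

[2] N.I. Al-Najjar, M.M. Pai, Coarse decision making and overfitting, J. Econ. Theory 150 (2014) 467–486.

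[3] J.T. Baldwin, S. Shelah, Second-order quantifiers and the complexity of theories, Notre Dame J. Formal Logic 26 (1985) 229–303.

[4] A.R. Barron, Complexity regularization with application to artificial neural networks, in: G. Roussas (Ed.), Nonparametric Functional Estimation and Related Topics, Kluwer, 1991.

[5] A. Blume, Coordination and learning with a partial language, J. Econ. Theory 95 (2000) 1–36.

[6] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[7] S. Braunfeld, Monadic stability and growth rates of ω-categorical structures, Proc. London Math. Soc. 124 (2022); arXiv:1910.04380.

[8] H. Chase, J. Freitag, Model theory and machine learning, Bull. Symb. Logic 25 (2019) 319–332.

[9] V.P. Crawford, H. Haller, Learning how to cooperate: Optimal play in repeated coordination games, Econometrica 58 (1990) 571–595.

[10] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

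[11] I.J. Good, The population frequencies of species and the estimation of population parameters, Biometrika 40 (1953) 237–264.

[12] Y. Han, J. Niles-Weed, Y. Shen, Y. Wu, Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation, arXiv:2509.07355, 2025.

[13] Y. Hao, A. Orlitsky, Profile entropy: A fundamental measure for the learnability and compressibility of distributions, in: Advances in Neural Information Processing Systems, 2020.

[14] W. Hodges, Model Theory, Cambridge University Press, 1993.

[15] A.H. Lachlan, ℵ₀-categorical tree-decomposable structures, J. Symb. Logic 57 (1992) 501–514.

[16] E. Mohlin, Optimal categorization, J. Econ. Theory 152 (2014) 356–381.

[17] A. Orlitsky, A.T. Suresh, Competitive distribution estimation: Why is Good–Turing good, in: Advances in Neural Information Processing Systems, 2015.

[18] M. Pęski, Prior symmetry, similarity-based reasoning, and endogenous categorization, J. Econ. Theory 146 (2011) 111–140.

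[19] H. Robbins, Asymptotically subminimax solutions of compound statistical decision problems, in: Proceedings of the Second Berkeley Symposium, 1951.

[20] H. Robbins, An empirical Bayes approach to statistics, in: Proceedings of the Third Berkeley Symposium, 1956.

[21] P. Simon, A note on stability and NIP in one variable, preprint, 2021.

[22] J. Stoye, Minimax regret treatment choice with finite samples, J. Econometrics 151 (2009) 70–81.

[23] G. Valiant, P. Valiant, Instance optimal learning of discrete distributions, in: ACM Symposium on Theory of Computing, 2016.

[24] B. Wu, E.N. Weinstein, D.M. Blei, Bayesian empirical Bayes: Simultaneous inference from probabilistic symmetries, arXiv:2512.16239, 2025.
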